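# Variogram-free probability maps with minimax rates under completely monotone indicator models

Claude

*Autonomous unpublished manuscript*

**Summary:** The risk that a pollutant exceeds a threshold is usually mapped by indicator kriging, the best linear method for a given indicator variogram γ. We study how much better any method can do, in dimension d ≥ 2, when there is no nugget effect and the sites are drawn at random with intensity λ → ∞. A distribution estimator is proposed that needs no variogram, trend or bandwidth and is monotone in the threshold. For every measurable random field, stationary or not, its squared prediction error over an interior window is bounded in terms of the indicator variogram alone. Under stationarity, the decisive quantity is 2γ(h) − γ(2h). For each completely monotone model, a matching minimax lower bound is proved over the stationary fields having exactly that variogram. Thus, for these models, knowing the variogram improves the worst-case error by at most a constant factor. For the exponential model in the plane, the optimal rate is λ^{-3/5}, whereas ordinary indicator kriging with the true variogram attains only λ^{-1/2}.

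**Keywords:** Convex hull; Indicator kriging; Indicator variogram; Minimax rate; Order relations.

## 1. INTRODUCTION

Decisions on contaminated areas rely on maps of the probability that a concentration $Z(s)$ exceeds a critical value $x$. These maps are commonly built by indicator kriging (Journel, 1983; Goovaerts, 1997), which approximates $\mathcal P(Z(s)\le x\mid\text{data})$ by a linear combination of the observed indicators. The method requires a variogram for each threshold. Its output need not be monotone in $x$, and its use in the presence of a trend has been questioned (Papritz, 2009).

García-Soidán and Menezes (2017) set out to construct monotone probability maps without specifying the indicator variogram or the trend. Their kernel estimators, with local (balloon) bandwidths, outperformed the variogram-based methods in most of their simulations. This raises the question addressed here: how accurate can a probability map be when the indicator variogram is known, and can that accuracy be reached without knowing it?

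Their target was the unconditional distribution of $Z(s)$, which one realization does not determine in general. For instance, if the residual is Gaussian with exponential covariance, adding a smooth compactly supported function to the trend gives an equivalent law, by the Cameron–Martin theorem. No estimator can then be consistent under both trends at a site where they differ. We therefore work with the conditional distribution, and use the squared error criterion that indicator kriging itself minimizes.

For real-valued fields with given mean and covariance, kriging is minimax, because the field may be Gaussian. It also remains asymptotically optimal for sufficiently regular functions of Gaussian fields (Bevilacqua and Araya, 2026). An indicator field cannot be Gaussian, and its variogram obeys special restrictions, among them the triangle inequality (Lantuéjoul, 2002; Emery et al., 2026). The slope of the variogram at the origin measures the perimeter of the excursion set (Galerne, 2011), and its finer behaviour reflects features of the boundary (Emery and Lantuéjoul, 2011). On the other hand, sets whose boundaries are assumed to be smooth can be recovered at fast rates by nonlinear methods (Korostelev and Tsybakov, 1993). To our knowledge, the best rate guaranteed by a given indicator variogram, with no assumption on the boundaries, has not been determined.

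We show that this rate is governed by the slack in the triangle inequality, $\tau(h)=2\gamma(h)-\gamma(2h)$. For every completely monotone model without nugget in dimension $d\ge2$, the minimax error under random sampling with intensity $\lambda$ has order

$$\sqrt{\gamma(h)\tau(h)},\qquad\text{where } h \text{ solves }\ \lambda h^d\sqrt{\tau(h)/\gamma(h)}=1 .$$

A single estimator attains all these rates. Indicator kriging has error of order $\gamma(\lambda^{-1/d})$, so that it loses a power of $\lambda$ for every stationary field with an exponential indicator variogram.

The main tool is a sharp inequality stating that a set is close to a half-space if few segments have both ends on one side of its boundary and their midpoint on the other. It is a Euclidean relative of the stability theorems for monotone sets in the Heisenberg group (Cheeger et al., 2011; Naor and Young, 2022). Here the exact exponent is needed, and it comes from an integral identity. Local convex hulls, on which our estimator is based, were used in a different classification rule by Vincent and Bengio (2002).

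The estimator and its error bound are presented in Section 2. Section 3 gives the minimax rate and the comparison with indicator kriging, and Section 4 discusses the scope of the results. All proofs are in the Appendices.

## 2. METHODS

We assume the following conditions:

- The random field $\{Z(s):s\in\mathbb R^d\}$, $d\ge2$, is jointly measurable. This excludes a pure nugget effect. Neither stationarity nor mixing is required.
- The sites $s_1,\dots,s_n$ are independent of each other and of $Z$. They have a common density $g_n$ on a region $D$, with $\lambda\le ng_n\le M\lambda$ on $D$ and $\lambda\ge1$.
- The map is evaluated on $W=[0,1]^d$, and $D\supset[-1,2]^d$.

The region $D$ may depend on $n$, so that both fixed and mixed increasing domains are covered. Put $\delta=\lambda^{-1/d}$. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $M$ and may change between occurrences. We write $|\cdot|$ for Lebesgue measure.

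For a threshold $x$, let $I(s)=I_{\{Z(s)\le x\}}$. The error of a map $\tilde F$ is its integrated Brier score

$$R(\tilde F)=\int_W \mathrm E\big[(\tilde F_s(x)-I(s))^2\big]\,ds .$$

By orthogonality, $R(\tilde F)$ is also an upper bound for the mean integrated squared error of $\tilde F_s(x)$ as an estimator of $\mathcal P(Z(s)\le x\mid\text{data})$.

### 2.1. Approximating the conditional distribution of $Z(s)$

The idea is to inflate a ball around $s$ until $s$ is surrounded by sites whose values lie on the same side of the threshold. Define

$$r^-=\inf\{r>0: s\in\operatorname{conv}\{s_i:\|s_i-s\|\le r,\ Z(s_i)\le x\}\},$$
$$r^+=\inf\{r>0: s\in\operatorname{conv}\{s_i:\|s_i-s\|\le r,\ Z(s_i)> x\}\},$$

with $\inf\emptyset=\infty$. Let $\mathcal K$ be the distribution function of any density supported on $[-1,1]$. Our estimator is

$$\hat F_s(x)=\mathcal K\Big(\log_2\frac{r^+}{r^-}\Big),\tag{1}$$

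with the convention $\infty/\infty=1$. If $s$ is outside the convex hull of all the sites, we use the indicator at the nearest site instead. Each radius can be found by adding neighbours in order of distance and solving a linear feasibility problem.

As $x$ grows, $r^-$ cannot increase and $r^+$ cannot decrease. Hence $\hat F_s$ is a non-decreasing, right-continuous step function going from 0 to 1, and no order relation correction is needed. At a sampled site it reproduces the observed indicator.

### 2.2. Accuracy in terms of the indicator variogram

Consider the non-centred indicator variogram $\gamma(s,t)=\frac12\mathcal P(I(s)\ne I(t))$. Since $I$ takes only two values,

$$\gamma(s,s+u)+\gamma(s+u,s+2u)-\gamma(s,s+2u)=\mathcal P\big(I(s)=I(s+2u)\ne I(s+u)\big).\tag{2}$$

To allow for a trend, we average over $s$ with the probability density $w(s)\propto e^{-\|s\|}$. Let $\bar\gamma(u)$ be the average of $\gamma(s,s+u)$, let $\bar\tau(u)$ be the average of (2), and put

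$$\Gamma(h)=\sup_{\|u\|\le h}\bar\gamma(u),\qquad T(h)=\sup_{\|u\|\le h}\bar\tau(u).$$

Both functions are determined by the variogram. Under stationarity the weight plays no role: $\bar\gamma$ is the usual indicator variogram $\gamma$, and $\bar\tau(u)=2\gamma(u)-\gamma(2u)$.

**Theorem 2.1** *Under the conditions above, for every threshold $x$ and every $h\in[\delta,1]$,*

$$R(\hat F)\le\int_W\mathcal P\big(\hat F_s(x)\ne I(s)\big)\,ds\le C\Big\{\sqrt{\Gamma(h)T(h)}+\frac{\Gamma(h)}{\lambda h^d}+e^{-c\lambda}\Big\}.$$

The scale $h$ appears in the bound but not in the estimator, so the best value is attained automatically at each threshold.

**Corollary 2.2** *Fix the field and the threshold, and let $\lambda\to\infty$. If $\Gamma(h)=O(h)$, then $R(\hat F)=o(\lambda^{-1/d})$. If also $T(h)=O(h^{1+\kappa})$ for some $\kappa>0$, then $R(\hat F)=O(\lambda^{-(2+\kappa)/(2d+\kappa)})$.*

Under stationarity, the first hypothesis says only that the excursion set has finite perimeter per unit volume (Galerne, 2011).

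The link between the variogram and the shape of the excursion set is the following deterministic result. Given a measurable set $A$, call $I_A(a)$ the *colour* of the point $a$. For convex $\Omega$, define

$$V(A,\Omega)=\big|\{(a,b)\in\Omega^2: I_A(a)\ne I_A(b)\}\big|,$$
$$N(A,\Omega)=\big|\{(a,b)\in\Omega^2: I_A(a)=I_A(b)\ne I_A(\tfrac{a+b}2)\}\big|.$$

The triples counted by $N$ will be called *alternating*. We regard $\emptyset$ and $\mathbb R^d$ as *trivial* half-spaces.

**Proposition 2.3** *Let $B$ be a ball of radius $r$, and let $LB$ be the concentric ball of radius $Lr$, where $L=d+6$. For every measurable $A$ there is a half-space $H$ such that*

$$|(A\triangle H)\cap B|\le Cr^{-d}\sqrt{V(A,LB)\,N(A,LB)} .$$

*Moreover, $H$ can be taken trivial whenever $V(A,LB)\le cr^{2d}$.*

## 3. OPTIMALITY AND COMPARISON WITH INDICATOR KRIGING

We now consider the completely monotone models

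$$\gamma(h)=\sigma^2\psi(h),\qquad \psi(h)=\int(1-e^{-ah})\,\nu(da),\tag{3}$$

where $h$ is the distance, $0<\sigma^2\le1/4$, and $\nu$ is a probability measure on $(0,\infty)$. They include the exponential model, the powered exponential with exponent at most 1, the Matérn with smoothness at most 1/2, and nested combinations of these. Let $\mathcal Z(\gamma)$ be the class of measurable, strictly stationary fields whose indicator variogram at $x$ is exactly (3). Appendix C shows that this class is not empty.

### 3.1. The best attainable rate

For these models,

$$\tau(h)=2\gamma(h)-\gamma(2h)=\sigma^2\int(1-e^{-ah})^2\,\nu(da).$$

The function $\sqrt{\gamma\tau}$ increases continuously from 0. Since $\gamma$ is concave and $d\geq2$, the function $\gamma(h)/(\lambda h^d)$ decreases continuously from $\infty$ to 0. Hence there is a unique $h_\lambda$ with

$$\sqrt{\gamma(h_\lambda)\tau(h_\lambda)}=\frac{\gamma(h_\lambda)}{\lambda h_\lambda^d}=:R_\lambda .\tag{4}$$

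**Theorem 3.1** *For every model (3) and all sufficiently large $\lambda$,*

$$cR_\lambda\le\inf_{\tilde F}\sup_{Z\in\mathcal Z(\gamma)}R(\tilde F)\le\sup_{Z\in\mathcal Z(\gamma)}R(\hat F)\le CR_\lambda .$$

*The infimum runs over all estimators based on $(s_i,Z(s_i))_{i\le n}$, including those that use $\gamma$. The lower bound holds for a single field that does not depend on $\lambda$, and this field is ergodic when $\sigma^2=1/4$.*

How large $\lambda$ must be depends on the model, but the constants $c$ and $C$ do not.

### 3.2. The rate of indicator kriging

Let $F^{IK}$ denote ordinary indicator kriging from all the sites, computed with the true variogram.

**Theorem 3.2** *For every model (3), all sufficiently large $\lambda$ and every $Z\in\mathcal Z(\gamma)$,*

$$c\gamma(\lambda^{-1/d})\le R(F^{IK})\le C\gamma(\lambda^{-1/d}).$$

*Both bounds persist when $F^{IK}$ is clipped to $[0,1]$. The lower bound also holds for every linear combination of the indicators whose weights sum to one and depend only on the locations. The ratio $\gamma(\lambda^{-1/d})/R_\lambda$ remains bounded as $\lambda\to\infty$ if and only if*

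$$\limsup_{h\to0}\frac{\gamma(2h)}{\gamma(h)}<2 .$$

Thus indicator kriging fails to be rate-optimal for every model (3) that is linear at the origin. Table 1 gives some examples.

**Table 1.** Exact orders of the error under three models.

| Model | $\gamma(h)$ | $\tau(h)$ | Indicator kriging | Minimax rate, attained by (1) |
|---|---|---|---|---|
| Powered exponential, exponent $\alpha<1$ | $h^\alpha$ | $h^\alpha$ | $\lambda^{-\alpha/d}$ | $\lambda^{-\alpha/d}$ |
| $\nu(a,\infty)=a^{-1-\kappa}$ for $a\ge1$, $0<\kappa<1$ | $h$ | $h^{1+\kappa}$ | $\lambda^{-1/d}$ | $\lambda^{-(2+\kappa)/(2d+\kappa)}$ |
| Exponential | $h$ | $h^2$ | $\lambda^{-1/d}$ | $\lambda^{-3/(2d+1)}$ |

## 4. CONCLUSIONS

An indicator variogram contains information that kriging does not use. If it is nearly additive at short lags, the excursion set must be locally close to a half-space on average. Estimator (1) exploits this without estimating the variogram or the trend, and it always returns a distribution function. For the models (3), no procedure improves on its worst-case rate, even with the variogram known.

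The comparison concerns rates. The constants are not explicit, no numerical study is reported, and noisy indicators are not covered. The lower bound is a worst-case statement, so faster rates may be possible when more is known about the values of $Z$. Finally, for sills below 1/4 our least favourable field is not ergodic. The upper bound and the comparison with kriging are unaffected, but the exact minimax rate among ergodic fields is left open for those sills.

## APPENDIX

## A. PROPERTIES OF SETS WITH FEW ALTERNATING TRIPLES

We prove Proposition 2.3. By scaling, let $B$ be the unit ball, and abbreviate $V=V(A,LB)$ and $N=N(A,LB)$.

**Step 1: isolated points.** Suppose that every point $m$ of a set $S$ satisfies $B(m,1)\subset LB$, and that at most a quarter of $B(m,1)$ has the colour of $m$. Then, for at least half of the vectors $u$ in the unit ball, both $m-u$ and $m+u$ have the opposite colour. Integrating over $m\in S$ gives

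$$|S|\le CN.\tag{A.1}$$

Now $V=2|A\cap LB|\,|LB\setminus A|$. If $V\le|B|\,|LB|/4$, one colour occupies volume at most $|B|/4$ in $LB$. Applying (A.1) to the points of $B$ with that colour gives a trivial $H$ with $|(A\triangle H)\cap B|\le CN$. Since $N\le2^dV$, the proposition follows in this case.

For larger $V$, it suffices to find $H$ with

$$|(A\triangle H)\cap B|\le C\sqrt N.\tag{A.2}$$

We may assume that $N$ is below a small constant, since otherwise (A.2) is immediate.

**Step 2: a rough approximation.** We claim that, if $N$ is small enough, some half-space $H_0$ satisfies

$$|(A\triangle H_0)\cap LB|\le|B|/4.\tag{A.3}$$

We argue by weak compactness, as Naor and Young (2022) do in their setting. Suppose that sets $A_k$ violate the claim and that $N(A_k,LB)\to0$. Along a subsequence, their indicators converge weakly in $L^2(LB)$ to a function $p$ with values in $[0,1]$. With $m=(a+b)/2$, we have

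$$p(a)p(b)(1-p(m))+(1-p(a))(1-p(b))p(m)=p(m)+p(a)p(b)-p(a)p(m)-p(b)p(m).\tag{A.4}$$

For an indicator function, the integral of (A.4) over $(LB)^2$ is $N$. The right side has no cubic term, and its quadratic terms integrate to quadratic forms with bounded kernels. The integral is therefore continuous along weakly convergent sequences. Consequently, both terms on the left vanish almost everywhere for the limit $p$.

Extend $p$ by zero, and let $U=\{m:(p*p)(2m)>0\}$. This set is open, and the vanishing of the first term gives $p=1$ almost everywhere on $U$. Also, $U$ contains the midpoint of any two, possibly equal, density points of $\{p>0\}$. Every point of $U$ is such a density point. Hence $U$ is open and midpoint convex, so it is convex, and $p=I_U$ almost everywhere.

The same reasoning shows that $1-p$ agrees on $LB$ with the indicator of an open convex set disjoint from $U$. By separation, $p=I_{H_0}$ almost everywhere on $LB$ for some half-space $H_0$, possibly trivial. Testing the weak convergence against $I_{H_0}$ and $1-I_{H_0}$ gives $|(A_k\triangle H_0)\cap LB|\to0$, a contradiction.

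**Step 3: reduction to a slab.** If $\partial H_0$ misses $2B$, then (A.3) allows us to apply (A.1) to $(A\triangle H_0)\cap B$, and (A.2) follows.

Otherwise, choose coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $H_0=\{z<0\}$ and $B$ has centre $(0,z_0)$ with $|z_0|\le2$. Put $Q=[-1,1]^{d-1}$ and $\Omega=Q\times[-3,3]$. Then $B\subset\Omega$, and all points within distance 1 of $\Omega$ belong to $LB$. Define

$$A'=(A\cap\{|z|\le1\})\cup\{z<-1\}.$$

By (A.1) and (A.3), $|(A\triangle A')\cap\Omega|\le CN$. Changing colours on a set $S\subset\Omega$ changes $N(\cdot,\Omega)$ by at most $(2+2^d)|\Omega||S|$. Therefore $N(A',\Omega)\le CN$.

Every alternating triple of $A'$ in $Q\times\mathbb R$ lies in $\Omega$. Indeed, if one endpoint has $z>3$, it has colour 0. The other endpoint then has colour 0, and so has $z\ge-1$. Thus the midpoint has $z>1$ and also has colour 0, which is impossible. The case $z<-3$ is symmetric. Hence

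$$N(A',Q\times\mathbb R)\le CN.\tag{A.5}$$

**Step 4: an exact identity.** Write $I_{A'}(y,z)=\theta(z)+q_y(z)$, where $\theta(z)=I_{\{z<0\}}$ and $q_y$ is supported on $[-1,1]$. Define

$$\zeta(y)=\int q_y(z)\,dz,\qquad J(y)=\int zq_y(z)\,dz,\qquad v(y)=J(y)-\tfrac12\zeta(y)^2 .$$

The function $I_{A'}(y,z)-I_{\{z<\zeta(y)\}}$ has integral 0 and first moment $v(y)$ in $z$. Where it is nonzero, it has the sign of $z-\zeta(y)$, apart from the point $z=\zeta(y)$. If $\ell(y)$ denotes the measure of the set where it is nonzero, it follows that

$$v(y)=\int|z-\zeta(y)|\,\big|I_{A'}(y,z)-I_{\{z<\zeta(y)\}}\big|\,dz\ge\tfrac14\ell(y)^2.\tag{A.6}$$

Fix $y_1,y_3\in Q$, put $y_2=(y_1+y_3)/2$, and use the subscripts 1, 2, 3 for the corresponding quantities. We compute the measure of the pairs $(z_1,z_3)$ that produce an alternating triple, where $z_2=(z_1+z_3)/2$. To do so, expand the right side of (A.4) in powers of $q$.

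The term without $q$ vanishes, since a half-line has no alternating triples. The linear terms are

$$q_1(z_1)[\theta(z_3)-\theta(z_2)]+q_3(z_3)[\theta(z_1)-\theta(z_2)]+q_2(z_2)[1-\theta(z_1)-\theta(z_3)].$$

For fixed $z_1$, the first bracket integrates in $z_3$ to $z_1$, and the second is symmetric. For fixed $z_2$, the last bracket integrates in $z_1$ to $2z_2$, and $dz_1dz_3=2\,dz_1dz_2$. The linear terms therefore contribute $J_1+J_3+4J_2$. The quadratic terms contribute $\zeta_1\zeta_3-2\zeta_1\zeta_2-2\zeta_2\zeta_3$. Substituting $J=v+\zeta^2/2$, the required measure equals

$$\tfrac12(\zeta_1-2\zeta_2+\zeta_3)^2+v_1+4v_2+v_3 .$$

Integrating over $Q^2$ and using (A.5) and (A.6), we obtain

$$\int_Q\ell^2\le CN,\qquad \mathcal E(\zeta):=\iint_{Q^2}\Big(\zeta(y)-2\zeta\big(\tfrac{y+y'}2\big)+\zeta(y')\Big)^2dy\,dy'\le CN.\tag{A.7}$$

**Step 5: an affine approximation.** We need an $L^2$ form of Whitney's inequality, whose proof is short. Expanding the square shows that the non-negative form $\mathcal E$ is represented on $L^2(Q)$ by a sum of two operators. The first is multiplication by a bounded function that is at least $2|Q|$. The second has a bounded integral kernel and is therefore compact. The sum is Fredholm, so $\mathcal E$ is coercive on the orthogonal complement of its null space.

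Functions in that null space satisfy Jensen's equation almost everywhere. Their mollifications have zero Hessian in the interior of $Q$, so they are affine. Consequently, some affine $\zeta_0$ satisfies $\int_Q(\zeta-\zeta_0)^2\le C\mathcal E(\zeta)$.

For $H=\{z<\zeta_0(y)\}$, (A.7) and the Cauchy–Schwarz inequality give

$$|(A\triangle H)\cap B|\le|(A\triangle A')\cap\Omega|+\int_Q\ell+\int_Q|\zeta-\zeta_0|\le C\sqrt N .$$

This proves (A.2). ∎

## B. PROPERTIES OF $\hat F_s(x)$

The *depth* of $s$ in a bounded measurable set $S$ is the minimum of $|S\cap P|$ over the closed half-spaces $P$ whose boundary contains $s$. Bounds of the following kind are known (Hayakawa et al., 2023). We give a proof by the subsampling argument of Clarkson and Shor (1989).

**Lemma B.1** *Let $s$ have depth $a$ in $S\subset D$, and let $m\in\{n-1,n\}$. Then*

$$P_m:=\mathcal P\big(s\notin\operatorname{conv}(S\cap\{s_1,\dots,s_m\})\big)\le4^de^{-\lambda a/4}.$$

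*Proof.* The sites are almost surely in general position. If the hull is not empty and misses $s$, its nearest point $q$ lies in the relative interior of the simplex spanned by a unique set of $k\le d$ sites in $S$. This set is characterized by two conditions:

- The projection $q$ of $s$ on its affine hull differs from $s$ and lies in the relative interior of its simplex.
- No other site falls in $S\cap\{t:(t-q)\cdot(q-s)<0\}$.

Thus

$$P_m=\sum_{k=0}^d\binom mk\mathrm E\big[\chi_k(1-\pi_k)^{m-k}\big].$$

Here $\chi_k$ indicates that $s_1,\dots,s_k$ lie in $S$ and satisfy the first condition, and $\pi_k$ is the design probability of the region in the second. The term $k=0$ represents the empty hull, with region $S$. In every case $\pi_k\ge\lambda a/n$.

The same formula holds for $m'=\lceil m/2\rceil$. Since $n\ge3^d$, we have $m'\ge2d$, $\binom mk\le4^d\binom{m'}k$ and $m-m'\ge n/4$. Therefore $P_m\le4^de^{-\lambda a/4}P_{m'}$. ∎

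We also record two consequences of the triangle inequality, of (2), and of the bound $e^{-\|u\|}\le w(s-u)/w(s)\le e^{\|u\|}$:

$$\bar\gamma(u+v)\le\bar\gamma(u)+e^{\|u\|}\bar\gamma(v),\tag{B.1}$$

$$(1+e^{-\|u\|})\bar\gamma(u)-\bar\gamma(2u)\le\bar\tau(u)\le(1+e^{\|u\|})\bar\gamma(u)-\bar\gamma(2u).\tag{B.2}$$

### B.1. Proof of Theorem 2.1

Put $A=\{t:Z(t)\le x\}$ and $\omega=\sqrt{\Gamma T}$. For $s\in W$, let $r$ be whichever of $r^-,r^+$ corresponds to the colour of $s$, and let $r'$ be the other. Almost surely $r>0$. If $r'>2r$, then $\hat F_s(x)=I(s)$. It is thus enough to bound $\int_W\mathcal P(r'\le2r)\,ds$.

**Step 1: bounds for a fixed realization.** For $0\le\rho\le1$, let $a_\rho$ be the depth of $s$ in the part of $B(s,\rho)$ having the colour of $s$. Let $b_\rho$ be its depth in the part having the opposite colour. Lemma B.1 gives

$$\mathcal P(r>\rho\mid Z)\le Ce^{-c\lambda a_\rho}.\tag{B.3}$$

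Let $\rho\le1/4$. If $r'\le4\rho$, the half-space that attains $b_{4\rho}$ contains a site of the opposite colour within distance $4\rho$. Removing this site leaves $r$ unchanged. Sum over its index, apply Lemma B.1 to the other $n-1$ sites, and combine with (B.3). This yields

$$\mathcal P(r>\rho,\ r'\le4\rho\mid Z)\le C\min(1,\lambda b_{4\rho})\,e^{-c\lambda a_\rho}.\tag{B.4}$$

Next, suppose that $r'\le2r$, and let $u$ be the distance from $s$ to the nearest site of the opposite colour. Then $r\ge u/2$, so $s$ is outside the hull of all the sites in $B(s,\min(u,1)/3)$. By Lemma B.1, the case $u>1$ has probability at most $Ce^{-c\lambda}$.

For $u\le1$, sum over the index of that nearest site and condition on its position. Lemma B.1, applied to the other sites, bounds both the probability that $s$ is outside this hull and the probability that $r>\rho$. Taking the geometric mean of the two bounds gives

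$$\mathcal P(r>\rho,\ r'\le2r\mid Z)\le Ce^{-c\lambda a_\rho}\Phi(s)+Ce^{-c\lambda},\tag{B.5}$$

where

$$\Phi(s)=\lambda\int_{\|t\|\le1}I_{\{I(s+t)\ne I(s)\}}\,e^{-c\lambda\|t\|^d}dt .$$

By (B.1), $\bar\gamma(t)\le C(1+\|t\|/\delta)\Gamma(\delta)$ for $\|t\|\le1$. Hence $\int_W\mathrm E\,\Phi(s)\,ds\le C\Gamma(\delta)$. In particular, taking $\rho=0$,

$$\int_W\mathcal P(r'\le2r)\,ds\le C\Gamma(\delta)+Ce^{-c\lambda}.\tag{B.6}$$

**Step 2: geometry at one scale.** Put $\Lambda=10L$, and let $0<\rho\le1/\Lambda$. Let $z$ range over a maximal $\rho$-separated subset of $W$. The sets $W_z=W\cap B(z,\rho)$ cover $W$.

Apply Proposition 2.3 to $B(z,5\rho)$. It gives a half-space $H_z$ whose error in that ball is at most $\varepsilon_z=C\rho^{-d}\sqrt{V_zN_z}$, where $V_z$ and $N_z$ refer to $B(z,5L\rho)$. These enlarged balls have bounded overlap and lie in $[-1,2]^d$, where $w\ge c$. Thus, by (2),

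$$\sum_z\mathrm EV_z\le C\rho^d\,\Gamma(\Lambda\rho),\qquad\sum_z\mathrm EN_z\le C\rho^d\,T(\Lambda\rho).$$

The Cauchy–Schwarz and Markov inequalities now give

$$\sum_z\mathrm E\varepsilon_z\le C\omega(\Lambda\rho),\qquad\sum_z\mathcal P(V_z>c\rho^{2d})\le C\rho^{-d}\Gamma(\Lambda\rho).\tag{B.7}$$

For $s\in W_z$, let $\xi$ be its distance to $\partial H_z$, with $\xi=\infty$ if $H_z$ is trivial. If $s\notin A\triangle H_z$, then

$$b_{4\rho}\le\varepsilon_z,\qquad a_\rho\ge c_1\rho^{d-1}\min(\xi,\rho)-\varepsilon_z,$$

where $c_1>0$ depends only on $d$. For the first inequality, use a half-space through $s$ contained in the same side of $\partial H_z$ as $s$. For the second, intersect $B(s,\rho)$ with the slab of half-width $\min(\xi,\rho)$ centred at $s$ and parallel to $\partial H_z$. This set lies on one side of $\partial H_z$. It is symmetric about $s$, so every half-space through $s$ contains half of it.

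Let $E_z$ consist of the points of $W_z$ that belong to $A\triangle H_z$ or satisfy $c_1\rho^{d-1}\min(\xi,\rho)\le2\varepsilon_z$. Then $|E_z|\le C\varepsilon_z$, and $a_\rho\ge c\rho^{d-1}\min(\xi,\rho)$ on $W_z\setminus E_z$. Integration in the direction normal to $\partial H_z$ gives

$$\int_{W_z\setminus E_z}e^{-c\lambda a_\rho}\,ds\le C\min(\rho^d,1/\lambda).\tag{B.8}$$

Here the points with $\xi\ge\rho$ contribute at most $C\rho^de^{-c\lambda\rho^d}$, which obeys the same bound.

We integrate (B.4), using $b_{4\rho}\le C\rho^d$ on $E_z$, and $b_{4\rho}\le\varepsilon_z$ together with (B.8) elsewhere. Each $W_z$ contributes at most $C\min(1,\lambda\rho^d)\varepsilon_z$. By (B.7),

$$\int_W\mathcal P(r>\rho,\ r'\le4\rho)\,ds\le C\min(1,\lambda\rho^d)\,\omega(\Lambda\rho).\tag{B.9}$$

For the event $\{r>\rho,\ r'\le2r\}$, divide $W_z$ into three parts. The set $E_z$ contributes at most $C\varepsilon_z$. The other points with $\xi<\rho$ contribute at most $C/\lambda$, by (B.3) and (B.8), and such points exist only if $V_z>c\rho^{2d}$. At the remaining points $a_\rho\ge c\rho^d$, and we use (B.5). Altogether,

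$$\int_W\mathcal P(r>\rho,\ r'\le2r)\,ds\le C\Big\{\omega(\Lambda\rho)+\frac{\Gamma(\Lambda\rho)}{\lambda\rho^d}+\Gamma(\delta)e^{-c\lambda\rho^d}+e^{-c\lambda}\Big\}.\tag{B.10}$$

**Step 3: summation over scales.** Put $h_j=2^{-j}h$ and $\rho_j=h_j/\Lambda$. On $\{r'\le2r\}$, either $r>\rho_0$, or $r>\rho_j$ and $r'\le4\rho_j$ for some $j\ge1$. Since $h\ge\delta$, (B.9) and (B.10) imply

$$\int_W\mathcal P(r'\le2r)\,ds\le C\Big\{\sum_{j\ge0}\min(1,\lambda h_j^d)\,\omega(h_j)+\frac{\Gamma(h)}{\lambda h^d}+e^{-c\lambda}\Big\}.$$

The terms with $h_j<\delta$ sum to at most $C\omega(h)$. Suppose that $\Gamma(2h_j)\ge\frac76\Gamma(h_j)$ for all $j\ge1$ with $h_j\ge\delta$. Then $\omega(h_j)\le(6/7)^{j/2}\omega(h)$ for these $j$, and the theorem follows.

Otherwise, this inequality fails for some such $j$. By (B.2), $T(h_j)\ge\frac43\Gamma(h_j)-\Gamma(2h_j)\ge\frac16\Gamma(h_j)$. Hence $\omega(h)\ge\Gamma(\delta)/\sqrt6$, and the theorem follows from (B.6). ∎

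### B.2. Proof of Corollary 2.2

For a unit vector $v$, put $f_t(v)=\bar\gamma(tv)/t$. Iterating (B.1) and using $\Gamma(h)=O(h)$ shows that $\liminf_{t\to0}f_t(v)\ge e^{-t_0}f_{t_0}(v)$ for every $t_0>0$. Therefore $f_t(v)$ has a finite limit as $t\to0$.

By (B.1), the functions $f_t$, $t\le1$, have a common Lipschitz constant, so the convergence is uniform on the sphere. Then (B.2) gives $T(h)=o(h)$. For fixed $k\ge1$, Theorem 2.1 with $h=k\delta$ yields $\limsup R(\hat F)/\delta=O(k^{1-d})$. Letting $k\to\infty$ proves the first assertion. For the second, take $h=\lambda^{-2/(2d+\kappa)}$. ∎

## C. PROPERTIES OF THE COMPLETELY MONOTONE MODELS

For a covariance function $K$, let $\|\varphi\|_K$ be the reproducing kernel norm, that is, the smallest constant such that

$$\Big(\sum_i\alpha_i\varphi(t_i)\Big)^2\le\|\varphi\|_K^2\sum_{i,j}\alpha_i\alpha_jK(t_i-t_j)$$

for all finite systems of points and coefficients. If $K$ has spectral density $f$ and $\varphi$ is smooth with compact support, Fourier inversion and the Cauchy–Schwarz inequality give the standard bound $\|\varphi\|_K^2\le C\int|\hat\varphi|^2/f$ (see Stein, 1999, for such spectral arguments).

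Call $\varphi$ an *$h$-bump* if $0\le\varphi\le\varphi(0)=1$ and $\varphi(u)=0$ for $\|u\|\ge h$. The realization of the exponential model by a Gaussian field truncated at its median is known (see Lantuéjoul, 2002). We need the following quantitative form of that construction.

**Lemma C.1** *The functions $K_1(u)=1-\psi(\|u\|)$ and $K_2(u)=\cos(\pi\psi(\|u\|)/2)$ are covariances. For every $h>0$ there are $h$-bumps $\varphi_1$ and $\varphi_2$ with*

$$\|\varphi_1\|_{K_1}^2\le\frac C{\psi(h)},\qquad\|\varphi_2\|_{K_2}^2\le\frac C{\psi(h)\,(2\psi(h)-\psi(2h))}.$$

*Proof.* We first note a mixing rule. Suppose that $h$-bumps $\phi_\theta$ satisfy $\|\phi_\theta\|^2_{K_\theta}\le C/m_\theta$, and put $m=\int m_\theta\,\mu(d\theta)$ for a finite measure $\mu$. Then $m^{-1}\int m_\theta\phi_\theta\,\mu(d\theta)$ is an $h$-bump. By the Cauchy–Schwarz inequality, its squared norm for $\int K_\theta\,\mu(d\theta)$ is at most $C/m$. Adding a further covariance cannot increase this norm.

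The covariance $e^{-a\|u\|}$ has spectral density $c_d\,a\,q_a(\xi)$, where $q_a(\xi)=(a^2+\|\xi\|^2)^{-(d+1)/2}$. Fix a smooth 1-bump $\phi$, and put

$$r=\min(h,1/a),\qquad\phi_a=\phi(\cdot/r),\qquad m_a=ar=\min(ah,1).$$

Since $ar\le1$, the squared norm of $\phi_a$ for this covariance is at most

$$\frac C{ar}\int|\hat\phi(\xi)|^2(1+\|\xi\|^2)^{(d+1)/2}d\xi\le\frac C{m_a}.\tag{C.1}$$

As $\int m_a\,\nu(da)\ge\psi(h)$, the mixing rule gives $\varphi_1$.

Next, $1-\psi^2$ is the mixture under $\nu\times\nu$ of

$$K_{a,b}(u)=e^{-a\|u\|}+e^{-b\|u\|}-e^{-(a+b)\|u\|}.$$

Each $K_{a,b}$ is a covariance, because its spectral density satisfies

$$c_d\{a(q_a-q_{a+b})+b(q_b-q_{a+b})\}\ge c_d\,a\,q_a\,\frac{b^2}{a^2+b^2+\|\xi\|^2}.$$

For $a\le b$, the computation (C.1) thus acquires an extra factor of at most $2+\|\xi\|^2/(br)^2$ in the integrand. Since $\min(br,1)=m_b$, we get $\|\phi_a\|^2_{K_{a,b}}\le C/(m_am_b^2)$. Moreover, since $m_a$ is non-decreasing in $a$,

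$$\iint_{a\le b}m_am_b^2\,d\nu\,d\nu\ge\frac12\int m_a\,d\nu\int m_b^2\,d\nu\ge\frac12\psi(h)\,(2\psi(h)-\psi(2h)).$$

The mixing rule gives a bump with the required bound for the covariance $1-\psi^2$.

Finally, the product formula for the cosine reads

$$\cos\frac{\pi\psi}2=(1-\psi^2)\prod_{k\ge1}\Big\{1-\frac1{(2k+1)^2}+\frac{1-\psi^2}{(2k+1)^2}\Big\}.$$

Products of covariances are covariances, and $\prod_{k\ge1}(1-(2k+1)^{-2})=\pi/4$. Hence $K_2$ is the sum of $\frac\pi4(1-\psi^2)$ and a covariance, which completes the proof. ∎

### C.1. Proof of Theorem 3.1

For fields in $\mathcal Z(\gamma)$ we have $\Gamma=\gamma$ and $T=\tau$. Since $\tau\le\gamma$, (4) gives $h_\lambda\ge\delta$, and also $h_\lambda\to0$ as $\lambda\to\infty$. Near zero, $\gamma(h)/h$ and $\tau(h)/h^2$ are bounded below, so $e^{-c\lambda}=o(R_\lambda)$. Theorem 2.1 with $h=h_\lambda$ proves the upper bound.

For the lower bound, first let $\sigma^2=1/4$. Let $G$ be a measurable centred Gaussian field with covariance $K_2$. Set $Z=x-1$ where $G\le0$, and $Z=x+1$ elsewhere. The arccosine formula gives

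$$\mathcal P(I(s)\ne I(t))=\frac1\pi\arccos K_2(s-t)=\frac12\psi(\|s-t\|),$$

so $Z\in\mathcal Z(\gamma)$. This field is ergodic because $K_2$ vanishes at infinity.

Fix $s\in W$, and put $h=h_\lambda$ and $\varepsilon=\eta R_\lambda$, where $\eta\in(0,1)$ is a small constant. By Lemma C.1 and the Riesz representation theorem, the Gaussian space of $G$ contains a variable $X$ with

$$\operatorname{Cov}(X,G(t))=\varepsilon\varphi_2(t-s),\qquad\operatorname{Var}X\le C\eta^2 .$$

Define the event

$$\mathcal A=\{0<G(s)\le\varepsilon,\ X\ge0,\ |G(s_i)|>\varepsilon\text{ for all }s_i\in B(s,h)\}.$$

Given $G(s)=y>0$, the variable $X$ is normal with mean $\varepsilon y>0$. The first two conditions therefore hold with probability at least $c\varepsilon$.

For $0<\|u\|\le h$, the joint density of $(G(s),G(s+u))$ is at most

$$\frac1{2\pi\sin(\pi\psi(\|u\|)/2)}\le\frac1{2\pi\psi(\|u\|)}\le\frac h{2\pi\|u\|\psi(h)},$$

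by concavity of $\psi$. This bound is integrable at the origin because $d\ge2$. A union bound over the sites, followed by (4), gives

$$\mathcal P(\mathcal A)\ge c\varepsilon-C\frac{\lambda h^d\varepsilon^2}{\psi(h)}\ge(c-C\eta)\varepsilon .$$

Fix $\eta$, depending only on $d$ and $M$, so that $\mathcal P(\mathcal A)\ge cR_\lambda$ and $\operatorname{Var}X\le1$.

On $\mathcal A$, the fields $G$ and $G'=G-\varepsilon\varphi_2(\cdot-s)$ produce the same data. However, the indicator at $s$ is 0 for $G$ and 1 for $G'$. Under the measure with density $\exp(X-\frac12\operatorname{Var}X)$, the field $G'$ has the original law of $G$. This density is at least 1/2 on $\mathcal A$. Computing the error of any estimator once with $G$ and once with $G'$, we obtain

$$2\,\mathrm E\big[(\tilde F_s(x)-I(s))^2\big]\ge\mathrm E\Big[I_{\mathcal A}\Big\{\tilde F_s(x)^2+\tfrac12(1-\tilde F_s(x))^2\Big\}\Big]\ge\tfrac13\mathcal P(\mathcal A).$$

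Integration over $W$ proves the lower bound.

If $\sigma^2<1/4$, use the preceding field with probability $4\sigma^2$, and the constant field $x+1$ otherwise. The variogram, the lower bound and $R_\lambda$ are all multiplied by $4\sigma^2$. ∎

### C.2. Proof of Theorem 3.2

Condition on the sites, and write $\|\cdot\|_2$ for the resulting $L^2$ norm. A contrast $\sum\alpha_iI(t_i)$, with $\sum\alpha_i=0$, has squared norm $\sigma^2\sum\alpha_i\alpha_jK_1(t_i-t_j)$. Suppose that its coefficient at $s$ is 1 and that all its other points are at distance at least $\delta$ from $s$. Then Lemma C.1 gives

$$\Big\|\sum\alpha_iI(t_i)\Big\|_2^2\ge c\gamma(\delta).\tag{C.2}$$

For large $\lambda$, the ball $B(s,\delta)$ contains no site with probability at least $(1-C/n)^n\ge c$. This proves the lower bound for all the linear estimators in the statement.

For the upper bound, kriging is at least as accurate as the indicator at the nearest site. If that site is at distance $u$, its error is $2\gamma(u)\le2(1+u/\delta)\gamma(\delta)$. Since $\mathcal P(u>t)\le e^{-c\lambda t^d}$ for $t\le1$, the expected error is at most $C\gamma(\delta)+e^{-c\lambda}$. The last term is $o(\gamma(\delta))$, and clipping cannot increase the error.

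For the lower bound after clipping, put $t=s+(\delta,0,\dots,0)$ and suppose that $B(s,\delta)$ contains no site. The difference $F_s^{IK}-F_t^{IK}$ is the orthogonal projection of $I(s)-I(t)$ on the contrasts of the data. The residual satisfies (C.2). Hence

$$\|F_s^{IK}-F_t^{IK}\|_2\le\sqrt{1-c}\,\sqrt{2\gamma(\delta)},\qquad\text{whereas}\qquad\|I(s)-I(t)\|_2=\sqrt{2\gamma(\delta)}.$$

Clipping is a contraction, so the first inequality also holds for the clipped values. By the triangle inequality, their mean squared errors at $s$ and $t$ sum to at least $c\gamma(\delta)$. Averaging over the design, and integrating over the points $s$ with $s,t\in W$, proves the claim.

Finally, put $\beta=\sqrt{\tau(h_\lambda)/\gamma(h_\lambda)}$. By (4), $R_\lambda=\beta\gamma(h_\lambda)$ and $\delta=\beta^{1/d}h_\lambda$. Monotonicity and concavity of $\gamma$ give

$$\beta^{-(1-1/d)}\le\frac{\gamma(\delta)}{R_\lambda}\le\beta^{-1}.$$

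As $\lambda\to\infty$, $h_\lambda$ runs through all sufficiently small positive values, and $\beta^2=2-\gamma(2h_\lambda)/\gamma(h_\lambda)$. This yields the stated criterion. ∎
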